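# Complexity of Approximating Distances between Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Lyngsø and Pedersen proved that comparing two hidden Markov models is **NP**-hard under the $L_1$- and $L_\infty$-norms and tractable under the $L_k$-norm for even $k$. They left open the remaining $L_r$-norms and the Kullback-Leibler and $\chi^2$ distances. We show that for every fixed rational $r>1$ the $L_r$-distance between two arbitrary hidden Markov models has a fully polynomial randomized approximation scheme, although the strings that determine the distance may be exponentially long.

We then classify the distances obtained by summing a homogeneous function of the two probabilities over all strings, under regularity conditions that the usual examples satisfy. Let the function have rational degree $r$ and vanish to rational order $\alpha$ where the probabilities agree. An approximation scheme exists if the function is finite, $\alpha\le r$, and $r>1$. In every other case approximation within a factor $2^{N^{1-\epsilon}}$ is **NP**-hard on inputs of $N$ bits. For acyclic models the same holds without the condition $r>1$.

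**Keywords** Hidden Markov Models, Distance Measures, Approximation Schemes, NP Hardness

## 1 Introduction

A hidden Markov model describes a probability distribution on an infinite set of strings by finitely many parameters. When models represent sequence families, comparing two families means computing a distance between two such distributions $P$ and $Q$. Lyngsø and Pedersen [12] began the study of the complexity of this task. They proved it **NP**-hard for the $L_1$- and $L_\infty$-norms and observed that it takes polynomial time for the $L_k$-norm when $k$ is a fixed even integer. They asked about the other $L_r$-norms, the Kullback-Leibler distance and the $\chi^2$ distance, and more generally considered distances of the form $\sum_s d(P(s),Q(s))$. They also noted that their reduction for the $L_1$-norm says nothing about approximation.

Later results on unrestricted models have mostly been negative. Cortes, Mohri and Rastogi [5] proved **NP**-hardness for all odd $k$, also when an error bound written in binary is allowed. Cortes, Mohri, Rastogi and Riley [6] proved the Kullback-Leibler distance **PSPACE**-hard. Kiefer [11] showed that it is undecidable whether the $L_1$-distance exceeds a threshold, and that computing it to a given number of digits is #**P**-hard and possible in polynomial space.

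Hardness of computing many digits leaves room for a *fully polynomial randomized approximation scheme* (FPRAS). This is an algorithm that, with probability at least $3/4$, finds the distance within a factor $1\pm\epsilon$ in time polynomial in the input size and $1/\epsilon$. For the $L_1$-distance, approximation schemes were found for product distributions [8] and for mixtures with a fixed number of components [7, 9]. Bhattacharyya, Cormode, Fu and Meel [3] recently gave an FPRAS for probabilistic circuits with a common structure, which include hidden Markov models run for a given number of steps.

All these schemes process strings one position at a time. In a model with cycles, however, nearly all of the distance can come from strings of exponential length. Two self-loops that are left with probabilities $2^{-k}$ and $2^{1-k}$ already give an example. Even the most likely string can have superpolynomial length [10].

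In this paper we give an FPRAS for the $L_r$-distance between arbitrary hidden Markov models, for every fixed rational $r>1$. The main new ingredient is a small deterministic automaton that predicts almost every symbol of every likely string. Recording only its mistakes encodes the likely strings by words of polynomial length, and probabilities remain matrix products under this encoding. We can then apply a variant of the sampling method of [3].

We also determine how far this result extends. For the *regular* distances defined in Sect. 2, we show that there is either an FPRAS or, unless **P** = **NP**, no polynomial-time approximation within an almost exponential factor. Two exponents and the presence of a pole decide which. Among the $L_r$-norms with $r\ge 1$ rational or infinite, the two that were proved hard in [12] turn out to be the only ones without an FPRAS, unless **RP** = **NP**. The Kullback-Leibler, $\chi^2$ and Hellinger distances are hard even for acyclic models whose probabilities agree within a factor of two on every string.

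Sect. 2 introduces the models and the distances. Sect. 3 constructs the encoding, Sect. 4 gives the approximation scheme, and Sect. 5 proves the hardness results and completes the classification. Sect. 6 summarizes what is known and what remains open.

## 2 Hidden Markov Models and Distances

We describe a hidden Markov model over an alphabet $\Sigma$ by an initial distribution $\iota$ on its states, a matrix $A_\sigma$ for each $\sigma\in\Sigma$, and a column vector $\eta$. In state $q$ a run stops with probability $\eta_q$, or emits $\sigma$ and moves to $q'$ with probability $A_\sigma(q,q')$. All probabilities are rational and written in binary, and from every state a run stops with probability one. With $A_s=A_{s_1}\cdots A_{s_{|s|}}$, the probability of a string $s$ is $\iota A_s\eta$.

Models with emitting and silent states, as in [12], can be converted to and from this form in polynomial time. A model is *acyclic* if its transition graph has no cycles or self-loops.

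To compare two models we take their disjoint union. The input is then one system of matrices on $n$ states with two initial distributions, which generate $P$ and $Q$. Its size in bits is $N$.

We write $\|A\|$ for the largest absolute row sum of a matrix. This norm is submultiplicative, and $\|A_v\|\le 1$ is the largest probability, over all starting states, that the output begins with $v$.

Two standard facts will be used. First, the expected length of the output is at most $2^{\mathrm{poly}(N)}$, because the expected lengths from the various states solve a non-singular linear system. Secondly, we can test whether $P=Q$ in polynomial time, and if $P\ne Q$ then they differ on a string of length less than $n$, see [13]. On that string $|P(s)-Q(s)|\ge 2^{-\mathrm{poly}(N)}$.

**Definition 1.** *Let $r$ and $\alpha$ be positive rationals. A distance $D(P,Q)=\sum_s d(P(s),Q(s))$ is* regular of degree $r$ and order $\alpha$ *if $d(0,0)=0$ and otherwise*

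$$d(p,q)=(p+q)^r\,\varphi\Big(\frac{p-q}{p+q}\Big),$$

*where $\varphi:[-1,1]\to[0,\infty]$ is continuous, finite on $(-1,1)$, positive except at $0$, and $\varphi(\xi)=\Theta(|\xi|^\alpha)$ as $\xi\to0$.*

*The distance has a* pole *if $\varphi(1)$ or $\varphi(-1)$ is infinite. If it has no pole, we also require that $d$ can be evaluated on $[0,1]^2$ to within $2^{-k}$, in time polynomial in $k$, from any approximations of $p$ and $q$ to within $2^{-\mathrm{poly}(k)}$.*

Neither symmetry nor the triangle inequality is required. The following distances are regular.

| Distance | $d(p,q)$ | Degree | Order | Pole |
|---|---|---|---|---|
| $r$'th power of $L_r$ | $\lvert p-q\rvert^r$ | $r$ | $r$ | no |
| variation | $\lvert p-q\rvert/2$ | 1 | 1 | no |
| squared Hellinger | $(\sqrt p-\sqrt q)^2$ | 1 | 2 | no |
| Kullback-Leibler | $p\ln(p/q)-p+q$ | 1 | 2 | yes |
| $\chi^2$ | $(p-q)^2/q$ | 1 | 2 | yes |
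| density power [2], $r>1$ | $p^r-rpq^{r-1}+(r-1)q^r$ | $r$ | 2 | no |

We use the customary definition of the Hellinger distance. The quantity given that name in [12] is a different one, determined by the angle between $P$ and $Q$.

By continuity, a regular distance without a pole has constants $\kappa_1,\kappa_2>0$ such that, whenever $p+q>0$,

$$\kappa_1\,|p-q|^\alpha(p+q)^{r-\alpha}\;\le\; d(p,q)\;\le\;\kappa_2\,|p-q|^\alpha(p+q)^{r-\alpha}\;\le\;\kappa_2\,(p+q)^r. \tag{1}$$

For a distance with a pole, (1) still holds when $p$ and $q$ agree within a factor of two. The distance is always fixed, so constants and degrees of polynomials may depend on it. An approximation algorithm must answer $\infty$ exactly when the distance is infinite.

## 3 Encoding the Likely Strings

In this section we encode all strings of probability at least $2^{-b}$ by words of length polynomial in $N$ and $b$. We cannot do so by recording the unlikely transitions of a path, since a likely string may have no likely path. Instead we show that the string itself is periodic almost everywhere, with periods taken from a short list.

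Call a string $z$ with $1\le|z|\le n$ *dominant* if, from some state, the output begins with $z$ with probability greater than $1/2$. Each state has at most one such string of each length. Hence there are at most $n^2$ dominant strings, and we can find them in polynomial time by extending them one symbol at a time. We write $z^\omega$ for $zzz\cdots$.

**Lemma 1.** *If $|v|=3n+1$ and $\|A_v\|>1-\frac1{2n+1}$, then the last $2n+1$ symbols of $v$ form a substring of $z^\omega$ for some dominant $z$.*

*Proof.* Start in a state from which the output begins with $v$ with probability $1-\delta$, where $\delta<1/(2n+1)$. For each $i=0,\dots,n$ there is a state $q_i$ such that the probability of emitting $v_1\cdots v_i$ and arriving in $q_i$ is at least $(1-\delta)/n>2\delta$.

Let $v_{>i}$ denote the rest of $v$. From $q_i$ the output begins with $v_{>i}$ with probability greater than $1/2$. Otherwise the original run would fail to emit $v$ with probability greater than $\delta$.

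Since there are only $n$ states, $q_i=q_j$ for some $0\le i<j\le n$. Two events of probability greater than $1/2$ intersect, so $v_{>j}$ is a prefix of $v_{>i}$. Thus $v_{>i}$ is a prefix of $z^\omega$ for $z=v_{i+1}\cdots v_j$, and the state $q_i$ shows that $z$ is dominant. □

We now define a deterministic automaton, the *predictor*, that reads a text and guesses each symbol before seeing it. Its state set $X$ consists of the empty string and all substrings of length at most $2n$ of the words $z^\omega$ with $z$ dominant. Thus $|X|\le 2n^4+1$. It starts in the empty string.

On reading $\sigma$ in state $x$, the predictor moves to the longest suffix of $x\sigma$ that lies in $X$, which we denote $x\cdot\sigma$. Since $X$ is closed under taking substrings, the state is always the longest suffix of the text that lies in $X$.

A state $x$ of length $2n$ has a period $p\le n$, and its guess is $\pi(x)=x_{2n+1-p}$. The choice of period does not matter, because any two periods $p,p'\le n$ satisfy

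$$x_{2n+1-p}=x_{2n+1-p-p'}=x_{2n+1-p'}.$$

All shorter states guess some fixed symbol.

**Lemma 2.** *Let $A_s\neq 0$. Started in any state, the predictor makes at most*

$$(3n+1)\Big(1+(2n+1)\ln\frac1{\|A_s\|}\Big)$$

*mistakes on $s$.*

*Proof.* Let $v$ be a substring of $s$ of length $3n+1$ whose last symbol is guessed wrongly. We claim that $\|A_v\|\le 1-\frac1{2n+1}$. If not, then by Lemma 1 the string $v$ ends in $x\sigma$, where $x\in X$, $|x|=2n$, and $x\sigma$ has a period at most $n$. The predictor is then in state $x$ just before $\sigma$, and it guesses $\sigma$ correctly. This proves the claim.

Suppose there are $K$ mistakes, and select every $(3n+1)$'st of them. The substrings of length $3n+1$ that end in the selected mistakes are disjoint. By submultiplicativity,

$$\|A_s\|\le\exp\Big(-\frac{\lfloor K/(3n+1)\rfloor}{2n+1}\Big),$$

and the bound follows. □

A *layered automaton* of width $w$ and length $T$ consists of rational vectors $a,a'$ and rational $w\times w$ matrices $M_{i,\gamma}$, where $1\le i\le T$ and $\gamma$ ranges over a finite set $\Gamma_i$. To each *code* $c\in\Gamma_1\times\dots\times\Gamma_T$ it assigns the value $a\,M_{1,c_1}\cdots M_{T,c_T}\,a'$.

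Let $S(K,\ell)$ be the set of strings on which the predictor makes at most $K$ mistakes and never makes $2^\ell$ correct guesses in a row. We can now state the main result of this section.

**Proposition 1.** *In time polynomial in $N$, $K$, $\ell$ and $\lambda$ we can construct two non-negative layered automata $\tilde P$ and $\tilde Q$ on $((|\Sigma|+1)2^\ell)^{K+1}$ codes, differing only in their initial vectors, with the following property. There is an injective map $c$ from $S(K,\ell)$ to the codes such that*

$$0\le P(s)-\tilde P(c(s))\le2^{-\lambda},\qquad 0\le Q(s)-\tilde Q(c(s))\le2^{-\lambda},$$

*and both automata vanish on all other codes.*

*Moreover, for every $b$ we can compute $K,\ell\le\mathrm{poly}(N,b)$ such that $S(K,\ell)$ contains every string with $\max\{P(s),Q(s)\}\ge2^{-b}$.*

*Proof.* We run the model and the predictor together. The coordinates are the pairs $(x,q)$ of a predictor state and a model state, and one further coordinate $\mathit{end}$. The width is thus $w=n|X|+1$. Let $\diamond\notin\Sigma$ mark the end of a string. Define matrices $B$, $C_\sigma$ and $C_\diamond$ whose only non-zero entries are

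$$\begin{aligned}
B\big((x,q),(x\cdot\pi(x),q')\big)&=A_{\pi(x)}(q,q'),\\
C_\sigma\big((x,q),(x\cdot\sigma,q')\big)&=A_\sigma(q,q')\qquad\text{for }\sigma\in\Sigma,\ \sigma\ne\pi(x),\\
C_\diamond\big((x,q),\mathit{end}\big)&=\eta_q,\qquad C_\diamond(\mathit{end},\mathit{end})=1 .
\end{aligned}$$

Thus $B$ emits one correctly guessed symbol, whatever that symbol is, and $C_\sigma$ emits $\sigma$ as a mistake. All these matrices have norm at most one.

A code is a sequence $(e_0,\sigma_0,\dots,e_K,\sigma_K)$, where each $e_i<2^\ell$ is written with $\ell$ bits and $\sigma_i\in\Sigma\cup\{\diamond\}$. The code $c(s)$ lists the numbers of consecutive correct guesses on $s$, separated by the wrongly guessed symbols. It then has $\diamond$, and it is padded with pairs $(0,\diamond)$. Simulating the predictor recovers $s$ from $c(s)$, so the map is injective.

Let $a$ place the initial distribution of the first model on the pairs whose predictor state is empty, and let $a'$ select $\mathit{end}$. Consider

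$$a\,B^{e_0}C_{\sigma_0}\,B^{e_1}C_{\sigma_1}\cdots B^{e_K}C_{\sigma_K}\,a'. \tag{2}$$

Until the first $\diamond$, every partial product is supported on a single predictor state. Hence (2) equals $P(s)$ on the code $c(s)$.

A code outside the image of $c$ has one of three defects. It has no $\diamond$, or it declares a correct guess to be a mistake, or it continues after the first $\diamond$ with something other than padding. In each case (2) is zero. The same holds for $Q$ with the other initial distribution.

To make (2) a layered automaton, let bit $j$ of $e_i$ select either the identity or $B^{2^j}$. The entries of these powers are too long to write down, so we round them. Put $B_0=B$, and obtain $B_{j+1}$ by rounding the entries of $B_j^2$ down to multiples of $2^{-\lambda'}$. Then $0\le B_j\le B^{2^j}$ entrywise, and

$$\|B^{2^{j+1}}-B_{j+1}\|\le2\,\|B^{2^j}-B_j\|+w2^{-\lambda'}.$$

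It follows that $\|B^{2^j}-B_j\|\le2^jw2^{-\lambda'}$. Using $B_j$ in place of $B^{2^j}$ keeps the zero values zero and lowers the other values by at most $(K+1)2^\ell w2^{-\lambda'}$. This is at most $2^{-\lambda}$ for a polynomially bounded $\lambda'$.

Finally, suppose $\max\{P(s),Q(s)\}\ge2^{-b}$. Then $\|A_s\|\ge2^{-b}$, so by Lemma 2 the predictor makes $O(n^2(b+1))$ mistakes on $s$. By Markov's inequality, $|s|$ is at most $2^b$ times the larger of the two expected lengths. Hence $\ell=b+\mathrm{poly}(N)$ suffices. □

The proposition shows that the consensus string always has a short description, even when it is exponentially long. This gives an upper bound to set against the hardness results of [12].

**Corollary 1.** *With an **NP** oracle, $\max_sP(s)$ and $\|P-Q\|_\infty$ can be computed to within $2^{-b}$ in time polynomial in $N$ and $b$.*

*Proof.* Apply Proposition 1 with $b+2$ in place of both $b$ and $\lambda$. It then suffices to maximize $\tilde P(c)$ or $|\tilde P(c)-\tilde Q(c)|$. Codes have polynomial length and their values can be computed in polynomial time, so binary search with the oracle finds the maximum to the required accuracy. □

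## 4 Comparing Hidden Markov Models

It remains to estimate a sum over the exponentially many codes of a layered automaton. We follow the domain reduction method of [3], which keeps a small weighted list of prefixes and alternately extends it and thins it. There the thinning uses Lewis weights [4].

We need arbitrary exponents and an additional weight on each code, and we give an elementary version that provides both. It uses the barycentric spanners of Awerbuch and Kleinberg [1], removed repeatedly in the manner of Varadarajan and Xiao [14].

**Lemma 3.** *Fix a rational $t>0$. Let $v_1,\dots,v_m\in\mathbf Q^w$ have weights $\omega_i=2^{j_i}$, with integers $j_i\ge0$, and let $J$ be a positive integer. In time polynomial in $J$ and the length of these data, we can mark at most $wJ$ indices so that every unmarked $i$ satisfies*

$$\omega_i\,|v_i\cdot y|^t\le\frac{(4w)^t}{J}\sum_{h=1}^m\omega_h\,|v_h\cdot y|^t\qquad\text{for all }y\in\mathbf R^w .$$

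*Proof.* Put $x_i=2^{\lfloor j_i/t\rfloor}v_i$, so that $|x_i\cdot y|^t\le\omega_i|v_i\cdot y|^t\le2^t|x_i\cdot y|^t$.

Choose among the unmarked $x_i$ a basis of their span. While some unmarked vector has a coefficient of absolute value greater than 2 in this basis, exchange it for the corresponding basis vector. Each exchange multiplies the Gram determinant of the basis by more than 4. The logarithm of this determinant is polynomially bounded in absolute value, so there are only polynomially many exchanges. Mark the final basis, and repeat the whole procedure $J$ times.

Let $i$ remain unmarked, and let $I$ be the index set of any one of the $J$ bases. Then $|x_i\cdot y|\le2w\max_{h\in I}|x_h\cdot y|$, where an empty maximum is zero. Therefore

$$\omega_i|v_i\cdot y|^t\le(4w)^t\sum_{h\in I}\omega_h|v_h\cdot y|^t .$$

The $J$ index sets are disjoint, and averaging over them proves the lemma. □

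**Lemma 4.** *Fix a rational $t>0$. Given a layered automaton $F$ and $0<\gamma\le1$, we can sample a list of codes $c$ with weights $\omega_c$, in time polynomial in the size of $F$ and $1/\gamma$, with the following property. For every function $\psi$ with $0\le\psi(c)\le|F(c)|^t$, the sum of $\omega_c\psi(c)$ over the list has expectation $\sum_c\psi(c)$ and variance at most $\gamma\big(\sum_c|F(c)|^t\big)^2$.*

*Proof.* Let $F$ have width $w$ and length $T$, and put $g=\max_i|\Gamma_i|$ and $R=4gT$. Choose a polynomially bounded $J$ with $\delta=(4w)^t/J\le\gamma/(2R)$, and put $L=2wJ+2$.

We keep a list of prefixes $u$ of a common length. Each has a weight $\omega_u$ and a vector $v_u=aM_{1,u_1}\cdots M_{|u|,u_{|u|}}$. Initially the list holds the empty prefix with weight 1.

For each layer we replace every prefix by all its one-symbol extensions, which inherit its weight. Then, while the list has more than $L$ entries, we perform a *round*:

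1. Apply Lemma 3 to the list.
2. Arrange the unmarked entries in pairs, leaving at most one unpaired.
3. From each pair independently, keep one entry chosen by a fair coin and double its weight.

A round removes at least $L/4$ entries, and the list never has more than $gL$ entries. Hence there are at most $R$ rounds in total. The weights are at most $2^R$, and each $v_u$ is a product of at most $T+1$ input factors. The algorithm therefore runs in polynomial time in exact arithmetic.

For the analysis, let $u'$ range over all completions of $u$, and put

$$G_u=\omega_u\sum_{u'}|F(uu')|^t,\qquad \Psi_u=\omega_u\sum_{u'}\psi(uu')\le G_u .$$

Let $G$ and $\Psi$ be the sums of these quantities over the current list. Initially they equal $G_0=\sum_c|F(c)|^t$ and $\sum_c\psi(c)$, and the final value of $\Psi$ is our estimate. Extending the prefixes changes neither sum, and a round preserves both in expectation.

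We have $F(uu')=v_u\cdot y_{u'}$ for a vector $y_{u'}$ that does not depend on $u$. Summing the inequality of Lemma 3 over $u'$ gives $G_u\le\delta G$ for every unmarked $u$.

A pair $u,\bar u$ contributes variance $(\Psi_u-\Psi_{\bar u})^2\le G_u^2+G_{\bar u}^2$. So, conditioned on the past, the change of $\Psi$ in one round has variance at most $\delta G^2$, and the same is true of the change of $G$. Add idle rounds to make exactly $R$. Then $\mathbf E[G^2]\le(1+\delta)^iG_0^2$ after $i$ rounds. The changes of $\Psi$ are uncorrelated, so its final variance is at most

$$\sum_{i<R}\delta(1+\delta)^iG_0^2=\big((1+\delta)^R-1\big)G_0^2\le2R\delta\,G_0^2\le\gamma\,G_0^2 .$$

□

We now combine the encoding with the sampling procedure.

**Proposition 2.** *Let $D$ be a regular distance without a pole, of degree $r$ and order $\alpha\le r$. Then $D$ has an FPRAS for acyclic models. If $r>1$, it has an FPRAS for arbitrary hidden Markov models.*

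*Proof.* Let $0<\epsilon<1$. If $P=Q$ we return zero. Otherwise, since $\alpha\le r$, (1) gives $d(p,q)\ge\kappa_1|p-q|^r$. By Sect. 2 we can therefore compute $\beta\le\mathrm{poly}(N)$ with $D(P,Q)\ge2^{-\beta}$.

We first choose $K$ and $\ell$ so that the strings outside $S(K,\ell)$ contribute at most $\epsilon2^{-\beta}/4$ to $D$. Acyclic models generate only strings of length less than $n$, so for them $K=\ell=n$ will do. For arbitrary models and $r>1$, (1) shows that the strings with $\max\{P(s),Q(s)\}<2^{-b}$ contribute at most

$$\kappa_2\,2^{-(b-1)(r-1)}\sum_s\big(P(s)+Q(s)\big)=2\kappa_2\,2^{-(b-1)(r-1)}. \tag{3}$$

This is small enough for some $b=O(\beta+\log(1/\epsilon))$, and Proposition 1 supplies $K$ and $\ell$.

Next we choose $\lambda$. The number of codes has polynomially bounded logarithm and does not depend on $\lambda$. By the last requirement of Definition 1, a polynomially bounded $\lambda$ ensures that changing both arguments of $d$ by at most $2^{-\lambda}$ changes its value by at most $\epsilon2^{-\beta}/4$ divided by the number of codes. With the automata of Proposition 1 we then have

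$$\tilde D:=\sum_c d\big(\tilde P(c),\tilde Q(c)\big)\in(1\pm\epsilon/2)\,D(P,Q).$$

Write $\alpha=it$ and $r-\alpha=jt$, with integers $i\ge1$ and $j\ge0$ and a rational $t>0$. Both $\tilde P-\tilde Q$ and $\tilde P+\tilde Q$ are layered automata of width $w$. Taking Kronecker products of the matrices gives a layered automaton of width $w^{i+j}$ for

$$F=(\tilde P-\tilde Q)^i(\tilde P+\tilde Q)^j .$$

By (1), the function $\psi(c)=d(\tilde P(c),\tilde Q(c))/\kappa_2$ satisfies

$$(\kappa_1/\kappa_2)\,|F(c)|^t\le\psi(c)\le|F(c)|^t .$$

Apply Lemma 4 with $\gamma\le(\epsilon\kappa_1/16\kappa_2)^2$. By Chebyshev's inequality, the sum of $\omega_c\,d(\tilde P(c),\tilde Q(c))$ over the sampled list lies within a factor $1\pm\epsilon/8$ of $\tilde D$ with probability at least $3/4$.

Finally, $\tilde P(c)$ and $\tilde Q(c)$ are rationals of polynomial length. Each value of $d$ in the sum is thus either recognizably zero or at least $2^{-\mathrm{poly}}$, so we can evaluate it with relative error $\epsilon/8$. Together the three errors amount to a factor within $1\pm\epsilon$. □

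**Corollary 2.** *For every fixed rational $r>1$, the distance $\|P-Q\|_r$ between two arbitrary hidden Markov models has an FPRAS.*

The assumption $r>1$ was used only in (3). For the variation distance we can replace it by a bound on entropy.

**Proposition 3.** *Let $D$ be a regular distance without a pole, of degree $1$ and order $\alpha\le1$. Suppose we are given a number $H$ such that, from every state, the generated string has entropy at most $H$. Then $D$ can be approximated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in $N$, $H$ and $1/\epsilon$.*

*Proof.* We measure entropy with natural logarithms. The probability of generating $s$ from any given state is at most $\|A_s\|$. By Lemma 2, from any pair of a predictor state and a model state, the expected number of further mistakes is at most $m=\lceil(3n+1)(1+(2n+1)H)\rceil$.

Hence at least $2m$ further mistakes occur with probability at most $1/2$. By the strong Markov property, at least $2mb$ mistakes occur with probability at most $2^{-b}$.

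Take $K=2mb$. Take $\ell=b+\mathrm{poly}(N)$ so large that the output has length at least $2^\ell$ with probability at most $2^{-b}$. By (1), the strings outside $S(K,\ell)$ contribute at most $4\kappa_22^{-b}$ to $D$. This bound replaces (3), and the rest of the proof of Proposition 2 is unchanged. □

Proposition 3 covers all models with polynomial expected length from every state. It also covers all models over a one-letter alphabet, whose entropy is at most logarithmic in the expected length.

## 5 Distances That Are Hard to Approximate

We now show that each hypothesis of Proposition 2 is needed. As in [12], we use models in which the probability of a string counts the submodels that can generate it.

Let $\Phi$ be a 3-CNF formula with $\nu$ variables and at least one clause that can be violated. Let $\mu(x)$ be the number of clauses violated by $x\in\{0,1\}^\nu$. Then $\mu$ has a zero if $\Phi$ is satisfiable, and $\mu\ge1$ everywhere if it is not.

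The function $\mu$ is a sum of polynomially many indicator functions of subcubes, and so is every fixed power of $\mu$. We can compute the total mass of any non-negative rational combination of such indicators. After normalization, the combination is generated by an acyclic model that chooses a subcube and then emits a uniformly random point of it.

In the following lemmata, *hard* means that for every $\epsilon>0$ it is **NP**-hard to approximate the distance within a factor $2^{N^{1-\epsilon}}$, already over a binary alphabet.

**Lemma 5.** *A regular distance with a pole, or with $\alpha>r$, is hard for acyclic models. If $\alpha>r$, this holds even when $P(s)/2\le Q(s)\le2P(s)$ for all $s$.*

*Proof.* Suppose there is a pole, say $\varphi(1)=\infty$. Let $P$ be uniform on $\{0,1\}^\nu$, and let $Q$ be proportional to $\mu$. Then $D(P,Q)$ is infinite exactly when $\Phi$ is satisfiable. For a pole at $-1$, exchange $P$ and $Q$.

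Suppose $\alpha>r$. Put $\delta=2^{-k}$ and $Z=\sum_x(2\mu(x)+3\delta)$, and define

$$P(x0)=Q(x1)=\frac{\mu(x)+2\delta}Z,\qquad P(x1)=Q(x0)=\frac{\mu(x)+\delta}Z .$$

These probabilities agree within a factor of two, so (1) gives

$$D(P,Q)=\Theta\Big(Z^{-r}\,\delta^\alpha\sum_x\big(2\mu(x)+3\delta\big)^{r-\alpha}\Big).$$

If $\Phi$ is satisfiable, one term already shows that $D=\Omega(Z^{-r}\delta^r)$. Otherwise $D=O(Z^{-r}2^\nu\delta^\alpha)$. The ratio of the two bounds is $\Omega(2^{k(\alpha-r)-\nu})$, while $N\le k\cdot\mathrm{poly}(|\Phi|)$. When $k$ is a sufficiently high power of $|\Phi|$, this ratio exceeds the square of $2^{N^{1-\epsilon}}$. □

For distances of degree one, a cycle lets us repeat a similar experiment exponentially many times.

**Lemma 6.** *A regular distance of degree $1$ is hard for arbitrary models.*

*Proof.* By Lemma 5 we may assume that there is no pole and that $\alpha\le1$. Put $\delta=2^{-k}$, $Z=\sum_x(2\mu(x)+\delta)$ and $\theta=\delta/Z\le1/2$. Define two distributions on blocks of $\nu+1$ bits by

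$$P_1(x0)=Q_1(x1)=\frac{\mu(x)+\delta}Z,\qquad P_1(x1)=Q_1(x0)=\frac{\mu(x)}Z .$$

The model for $P$ stops with probability $\theta$, and otherwise emits a block drawn from $P_1$ and starts again. The model for $Q$ does the same with $Q_1$.

If $x$ satisfies $\Phi$, then $P_1(x0)=\theta$ and $Q_1(x0)=0$. The first model emits this block before stopping with probability $(1-\theta)/(2-\theta)\ge1/3$. Hence $D(P,Q)\ge\varphi(1)/3$.

If $\Phi$ is unsatisfiable, then

$$h:=\sum_y\Big(\sqrt{P_1(y)}-\sqrt{Q_1(y)}\Big)^2\le\sum_y\frac{(P_1(y)-Q_1(y))^2}{P_1(y)+Q_1(y)}\le\frac{2^\nu\delta^2}Z .$$

The number $m$ of blocks has the same distribution in both models, with mean at most $1/\theta$. Therefore

$$\sum_s\Big(\sqrt{P(s)}-\sqrt{Q(s)}\Big)^2=\mathbf E\big[2-2(1-h/2)^m\big]\le h/\theta\le2^\nu\delta .$$

Draw $s$ from $(P+Q)/2$ and put $\xi=(P(s)-Q(s))/(P(s)+Q(s))$. Since $(p-q)^2\le2(p+q)(\sqrt p-\sqrt q)^2$, we have $\mathbf E[\xi^2]\le2^\nu\delta$. By (1) and Jensen's inequality,

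$$D(P,Q)\le2\kappa_2\,\mathbf E|\xi|^\alpha\le2\kappa_2\,(2^{\nu-k})^{\alpha/2}.$$

Choosing $k$ as in Lemma 5 completes the proof. □

Below degree one, the sum defining the distance need not converge.

**Lemma 7.** *For a regular distance of degree $r<1$ without a pole, it is **NP**-hard to decide whether $D(P,Q)$ is infinite. In particular, the distance is hard for arbitrary models.*

*Proof.* Write $r=i/j$ with positive integers $i$ and $j$. We can compute $Z=\sum_x\mu(x)^i\ge1$ in polynomial time. Choose $\delta=2^{-k}$, with $k$ polynomially bounded, so that $4Z\delta\le\delta^r\le2^{-\nu}$. Put

$$y(x)=\mu(x)^j+\delta,\qquad Y=\sum_xy(x)^r .$$

If $\Phi$ is unsatisfiable, then $Y\le Z(1+\delta)$. If it is satisfiable, then $Y\ge Z+\delta^r\ge Z(1+4\delta)$. In both cases $Y\le Z+2^\nu\delta^r\le2Z$.

Fix an integer $h>1/(1-r)$. By bisection, find a rational $\zeta>0$ of polynomial length with

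$$\frac1{1+4\delta}\le2^h\zeta^rZ<\frac1{1+\delta}.$$

A block consists of $x\in\{0,1\}^\nu$ followed by $h$ arbitrary bits, and we give it probability $\zeta y(x)$. Since $r<1$, the total probability of the blocks is

$$2^h\sum_x\zeta y(x)\le2^h(\zeta^rY)^{1/r}\le2^h\,(2^{1-h})^{1/r}<1 .$$

The model for $P$ repeatedly emits a block with these probabilities, and stops with the remaining probability $\theta>0$. Then

$$\sum_sP(s)^r=\theta^r\sum_{m\ge0}\big(2^h\zeta^rY\big)^m ,$$

which diverges exactly when $\Phi$ is satisfiable.

Let $Q$ generate only the one-symbol string $0$, which $P$ does not generate. Then $D(P,Q)=\varphi(1)\sum_sP(s)^r+\varphi(-1)$, and the lemma follows. □

Proposition 2 and Lemmata 5–7 together give the classification.

**Theorem 1.** *Let $D$ be a regular distance of degree $r$ and order $\alpha$.*

- *For arbitrary hidden Markov models, $D$ has an FPRAS if it has no pole, $\alpha\le r$, and $r>1$.*
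- *For acyclic hidden Markov models, $D$ has an FPRAS if it has no pole and $\alpha\le r$.*

*In every other case, and for every $\epsilon>0$, it is **NP**-hard to approximate $D$ within a factor $2^{N^{1-\epsilon}}$ on the respective class of models, even over a binary alphabet.*

## 6 Conclusion

Theorem 1 determines the approximability of the distances left open in [12], for rational exponents. The $L_r$-distance can be approximated to any relative accuracy for every fixed rational $r>1$, with no restriction on the models. The Kullback-Leibler and $\chi^2$ distances are hard to approximate even when they are finite and the models are acyclic, and so is the Hellinger distance.

The variation distance lies on the boundary. It is hard in general, but it can be approximated whenever the output from every state has polynomial entropy. For the density power divergences, Theorem 1 places the threshold at $r=2$: they have an FPRAS for $r\ge2$ and are hard for $1<r<2$.

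Our results concern approximation and do not address the conjecture of [12] on exact computation. We have not tried to optimize the running time, whose exponent grows with $r$. We also do not know whether the sampling in Lemma 4 can be made deterministic. It is the only randomized step, so a deterministic replacement would derandomize all the approximation schemes given here.
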